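# Loops under Definable Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop of a term rewrite system yields an infinite derivation under a strategy if all its repetitions obey the strategy. Thiemann, Sternagel, Giesl, and Schneider-Kamp showed that this condition is decidable for leftmost rewriting, max-parallel rewriting, and forbidden patterns. We prove decidability for every strategy defined in monadic second-order logic with subterm equality tests, provided that no test involves two different position variables that are both bound under a set quantifier. Without this proviso the problem is undecidable, even for a fixed strategy and a fixed one-rule system.

If each test compares two subterms at fixed offsets from one position, we also decide the problem for the derivation that starts from a given instance of the loop. Finally, for the strategies of Thiemann et al., a single repetition of quadratic index determines whether a loop obeys the strategy. This puts the problem in NL. It is NL-complete already for each of innermost, outermost, leftmost, and max-parallel rewriting.

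## 1 Introduction

A *loop* of a term rewrite system (TRS) is a derivation $t\to^+C[t\mu]$. It can be repeated forever, each time under one more copy of the context $C$ and with one more application of the substitution $\mu$. We call the repetitions *rounds*. Since the terms change from round to round, a strategy may allow many rounds and still forbid a later one. To conclude non-termination under the strategy, one has to check all rounds.

This problem was first solved for innermost rewriting [16] and then for outermost and context-sensitive rewriting [17]. Thiemann, Sternagel, Giesl, and Schneider-Kamp [18] added the leftmost and (max-)parallel strategies and the forbidden patterns of [9]. Later, Sternagel and Thiemann [13] formalized and simplified the innermost procedure and derived a complexity bound for it. Nagele, Thiemann, and Winkler [11] formalized a procedure for an extended class of forbidden patterns. The automata technique of [8] is complementary, as it searches for non-termination proofs instead of checking a given loop.

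Three questions remain. First, the above strategies only ask whether some pattern occurs in a certain direction from the contracted redex. Strategies are also described by tree automata and monadic second-order logic (MSO) [5], or by conditions on equal subterms that lie far apart. How far does decidability extend? Second, the procedures treat the variables of a loop symbolically, whereas a program is run on concrete arguments. Can one decide whether the strategy allows the loop from a given start term? Third, what is the exact complexity of the problems solved in [18]?

**Example 1.** Consider the TRS
$$\begin{aligned}
\mathsf{search}(x,y)&\to\mathsf{if}(\mathsf{eq}(x,y),x,\mathsf{search}(\mathsf s(\mathsf s(x)),\mathsf s(y)))\\
\mathsf{eq}(z,z)&\to\mathsf{true}\\
\mathsf{if}(\mathsf{true},x,y)&\to x
\end{aligned}$$
Its first rule is a leftmost-outermost loop, because $\mathsf{eq}(\mathsf s^{2i}(x),\mathsf s^i(y))$ is never a redex. This does not settle what happens on ground terms. From $\mathsf{search}(\mathsf s(\mathsf 0),\mathsf 0)$, all rounds are leftmost-outermost. From $\mathsf{search}(\mathsf 0,\mathsf s^k(\mathsf 0))$, rounds $0,\dots,k$ are leftmost-outermost, but round $k+1$ is not.

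We describe strategies by MSO sentences that may test subterms for equality. A sentence is *local* if each test compares subterms at fixed offsets from one position. It is *anchored* if no test involves two different position variables that are both bound under a set quantifier. In the following table each class contains the previous one, and the first contains all strategies of [18].

| Strategy given by | Loop | Given instance of a loop |
|---|---|---|
| patterns | NL-complete (Theorem 21) | decidable |
| a local sentence | decidable | decidable (Theorem 16) |
| an anchored sentence | decidable (Corollary 11) | undecidable (Theorem 17) |
| an arbitrary sentence | undecidable (Theorem 13) | undecidable |

The difficulty is that subterm equality is not regular, so the usual results on MSO do not apply directly. Decidable logics with such tests have been studied for satisfiability over all terms, e.g., in [2]. We instead exploit the structure of the terms generated by a loop. Apart from finitely many terms, equal subterms must be created in nearly the same round. We combine this observation with two known techniques: coding paths by words, as in [19], and evaluating MSO on a graph instead of its unfolding, as in [6].

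Section 2 fixes the notation and the classes of strategies, and Section 3 collects facts on iterated substitutions. Section 4 treats anchored strategies, and Section 5 treats instances of loops. In Section 6 we determine the complexity for patterns. Section 7 concludes.

## 2 Preliminaries

We use the notation of [1]. Signatures, TRSs, and domains of substitutions are finite, and no left-hand side is a variable. Substitutions are composed from left to right. We write $\le$ for the prefix order on positions and $\parallel$ for parallel positions. A position $o\,i\,\pi$ is *left of* $o\,j\,\pi'$ if $i<j$. The size $|s|$ of a term is its number of positions, and its height $\mathrm{ht}(s)$ is the maximal length of a position. Neither decreases when a substitution is applied.

A *step* $s\to_Q s'$ contracts the redexes at a non-empty set $Q$ of pairwise parallel positions. The rules used are part of the step. A *strategy* is a set of steps, which are called *allowed*.

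**Definition 2 (Loops and rounds, cf. [17]).** Let $C$ be a context with its hole at $p$. Put $t(C,\mu)^0=t$ and $t(C,\mu)^{n+1}=C[t(C,\mu)^n\mu]$. A *loop* is a derivation $t_1\to_{Q_1}\cdots\to_{Q_L}t_{L+1}=C[t_1\mu]$ with $L\ge1$. Its *round $n$* consists of the steps
$$t_i(C,\mu)^n\to_{p^nQ_i}t_{i+1}(C,\mu)^n\qquad(1\le i\le L).$$
The loop is an *$\mathcal S$-loop* if the strategy $\mathcal S$ allows all steps of all rounds. The *$\theta$-instance* of the loop is obtained by applying the substitution $\theta$ to all these steps.

The $L$ steps can be examined separately. So we fix $C$, $\mu$, $p$, and one step $t\to_Q t'$, and we write
$$T_n=t(C,\mu)^n,\qquad d=|\mathrm{Dom}(\mu)|.$$
Induction on $k$ gives
$$T_{k+m}|_{p^k}=T_m\mu^k.\tag{1}$$

**Definition 3 (Pattern strategies).** A *pattern* is a triple $(\ell,o,\lambda)$ with $o\in\mathrm{Pos}(\ell)$ and $\lambda\in\{\mathsf h,\mathsf a,\mathsf b,\mathsf r,\mathsf m\}$. It forbids $s\to_Qs'$ if some subterm $s|_\pi$ is an instance of $\ell$ and

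- for $\lambda=\mathsf h,\mathsf a,\mathsf b,\mathsf r$, some $q\in Q$ is, respectively, equal to, strictly above, strictly below, or right of $\pi o$;
- for $\lambda=\mathsf m$, all $q\in Q$ are parallel to $\pi o$.

A *pattern strategy* is given by finitely many patterns and allows the steps that none of them forbids.

The types $\mathsf h,\mathsf a,\mathsf b$ are the forbidden patterns of [9], and type $\mathsf r$ is as in [11]. Let $\ell$ range over the left-hand sides. Then the patterns $(\ell,\varepsilon,\lambda)$ with $\lambda=\mathsf a,\mathsf b,\mathsf r,\mathsf m$ define innermost, outermost, leftmost, and max-parallel rewriting. Unions of these sets give the combined strategies of [18].

Our formulas are evaluated on the term $s$ of a step $s\to_Qs'$. They have position variables $\xi,\eta,\zeta$ and set variables $X,Y$, Boolean connectives, and quantifiers for both sorts. The atoms are:

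- $\xi=\eta$, $\xi\in X$, "$\eta$ is the $j$-th child of $\xi$", and "the symbol at $\xi$ is $f$" for a function symbol $f$;
- $\mathsf{red}_{\ell\to r}(\xi)$, stating that the step applies $\ell\to r$ at $\xi$;
- *tests* $\xi o\approx\eta o'$ for fixed words $o,o'$, stating that both positions exist and carry equal subterms.

We write $\mathsf{red}$ for the disjunction of all $\mathsf{red}_{\ell\to r}$. Different quantifiers bind different variables. A sentence defines the strategy consisting of the steps that satisfy it.

**Definition 4 (Local and anchored formulas).** A test $\xi o\approx\eta o'$ is *local* if $\xi$ and $\eta$ are the same variable. A formula is *local* if all its tests are local. A position variable is *inner* if its quantifier lies in the scope of a set quantifier. A formula is *anchored* if none of its tests contains two different inner variables.

The prefix order and "left of" are definable without tests, so we may use them freely in both classes.

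**Example 5.** The property "the subterm at $\xi$ is an instance of $\ell$" is local. One checks the function symbols of $\ell$ and tests $\xi o\approx\xi o'$ whenever $\ell$ has the same variable at $o$ and $o'$. Hence all pattern strategies are local. So are priorities between rules, and all strategies given by a finite tree automaton that reads the term with the contracted positions marked.

The sentence
$$\forall\xi\,\forall\eta\,(\mathsf{red}(\xi)\wedge\xi\approx\eta\Rightarrow\mathsf{red}(\eta))$$
is anchored but not local. It models maximal sharing: all copies of a redex are contracted together.

A set $Z\subseteq\mathbb N$ is *ultimately periodic* if there are $n_0$ and $k>0$ with $n\in Z\Leftrightarrow n+k\in Z$ for all $n\ge n_0$. We add *effectively* if $n_0$, $k$, and the elements below $n_0+k$ can be computed. WS1S is the logic of $\mathbb N$ with successor and quantification over numbers and finite sets. We call a relation on $\mathbb N$ *definable* if a WS1S formula for it can be computed from the given data. We use three classical results.

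- **(F1)** A subset of $\mathbb N$ is definable iff it is effectively ultimately periodic [4].
- **(F2)** For an MSO formula without tests, one can construct a complete deterministic bottom-up tree automaton that accepts a finite tree, annotated with values for the free variables, iff the formula holds [15].
- **(F3)** NL is closed under complement [10, 14].

## 3 Iterated Substitutions

Whether some $u\mu^n$ is an instance of $\ell$ is decidable by [16]. We need explicit bounds on $n$. Part (ii) of the next lemma and its proof adapt the simplification of word morphisms by Ehrenfeucht and Rozenberg [7].

**Lemma 6 (Stabilization).**

(i) If some $x\mu^n$ is not a variable, then $x\mu^d$ is not a variable. Every position of length at most $j$ of some $u\mu^n$ is a position of $u\mu^{dj}$.

(ii) If $u\mu^n=v\mu^n$ for some $n$, then $u\mu^d=v\mu^d$.

(iii) If $\mathrm{ht}(\ell)\le h$ and some $u\mu^n$ is an instance of $\ell$, then so is $u\mu^{d(h+1)}$.

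*Proof.* (i) Take the least such $n$. Then $x,x\mu,\dots,x\mu^{n-1}$ are distinct variables of $\mathrm{Dom}(\mu)$, so $n\le d$. The second claim follows by induction on $j$.

(ii) We use induction on $d$, for all substitutions whose domain has at most $d$ elements. If $\mu$ is injective on terms, in particular if $d=0$, then $u=v$.

Otherwise take two different terms with the same image, and a topmost position where their symbols differ. This yields a variable $x$ and a term $w\ne x$ with $x\mu=w\mu$. By comparing sizes, $x$ does not occur in $w$. We may assume $x\in\mathrm{Dom}(\mu)$, since otherwise $w$ is a variable of $\mathrm{Dom}(\mu)$ and we exchange the two.

Let $\alpha=\{x/w\}$, so that $\alpha\mu=\mu$. Define $\nu$ by $x\nu=x$ and $y\nu=y\mu\alpha$ for $y\ne x$. Then $\mathrm{Dom}(\nu)\subseteq\mathrm{Dom}(\mu)\setminus\{x\}$. As no term $s\alpha$ contains $x$, we have $\alpha\nu=\alpha\mu\alpha=\mu\alpha$, and thus $\alpha\nu^k=\mu^k\alpha$ for all $k$. Now $u\mu^n=v\mu^n$ gives $u\alpha\nu^n=v\alpha\nu^n$. The induction hypothesis yields $u\mu^{d-1}\alpha=v\mu^{d-1}\alpha$. Applying $\mu$ proves the claim.

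(iii) Let $w=u\mu^{dh}$. Instances of $\ell$ are closed under substitution, so $w\mu^k=\ell\sigma'$ for some $k$ and $\sigma'$. By (i), $\mathrm{Pos}(\ell)\subseteq\mathrm{Pos}(w)$. For each variable $z$ of $\ell$, choose a position $o_z$ of $z$ and put $z\sigma=w|_{o_z}$. Then $z\sigma\mu^k=z\sigma'$, so $\ell\sigma\mu^k=w\mu^k$. By (ii), $\ell\sigma\mu^d=w\mu^d$. ∎

A variable $x$ is *inert* if all $x\mu^n$ are variables. This is decidable by (i). A term $u$ is *bounded* if its orbit $\{u\mu^n\mid n\in\mathbb N\}$ is finite, and *growing* otherwise. A term is bounded iff all its variables are, and $u$ is bounded iff $u\mu$ is.

For bounded $u$, the sequence $u\mu^n$ is ultimately periodic. For growing $u$, its members are pairwise distinct and their sizes tend monotonically to infinity, because only finitely many symbols occur in them.

**Lemma 7 (Orbits).** It is decidable whether a term is bounded. The relation $E(u,v)=\{(i,j)\mid u\mu^i=v\mu^j\}$ is definable. If $u$ is growing, then $i-j$ is constant on $E(u,v)$, and one can decide emptiness and compute this constant.

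*Proof.* The set of variables of $u\mu^n$ determines that of $u\mu^{n+1}$, and only finitely many sets are possible. So we can list them all. If one of them contains only inert variables, then the size is eventually constant and $u$ is bounded. Otherwise the size increases at least once in every $d$ iterations, and $u$ is growing.

If exactly one of $u,v$ is bounded, then $E(u,v)$ is empty. If both are bounded, it is a finite union of products of effectively ultimately periodic sets.

Let both be growing. For $(i,j),(i',j')\in E(u,v)$ we have $u\mu^{i+j'}=v\mu^{j+j'}=u\mu^{i'+j}$, so $i-j=i'-j'$. Hence $E(u,v)$ is empty or of the form $\{(i_0+k,j_0+k)\mid k\in\mathbb N\}$. Lemma 6(ii) gives $\min(i_0,j_0)\le d$. Comparing sizes then bounds the other component. So a finite search finds $(i_0,j_0)$ or shows that the relation is empty. ∎

## 4 Loops under Anchored Strategies

We translate statements about $T_n$ into WS1S statements about $n$. The term $T_n$ may be exponentially large, but it is the unfolding of a graph with $n+1$ levels of bounded width. Subsection 4.1 shows that subterm equality is definable in this graph. Subsection 4.2 gives the translation, and Subsection 4.3 shows that anchoring cannot be dropped.

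### 4.1 Representing All Rounds by Graphs

Let $A$ be the least set that contains $t$ and $C$, is closed under subterms, and contains $x\mu$ for each variable $x\in A$. Here $\Box$ counts as a constant. The set $A$ is finite. It consists of a set $U$ of terms and of the contexts $C|_{p'}$ with $p'\le p$.

For each $n$ we introduce the following nodes, whose second component is their *level*:

- *term nodes* $(u,i)$ with $u\in U$ and $0\le i\le n$, of value $u\mu^i$;
- *context nodes* $(D,i)$ with a context $D\in A$ and $0\le i<n$, of value $D[T_{n-i-1}\mu]\mu^i$.

Put $e_i=(C,i)$ for $i<n$ and $e_n=(t,n)$. The value of $e_i$ is $T_{n-i}\mu^i$. There is an edge numbered $j$ from $(f(a_1,\dots,a_k),i)$ to $(a_j,i)$. There are *silent* edges from $(x,i)$ to $(x\mu,i-1)$ for variables $x$ and $i>0$, and from $(\Box,i)$ to $e_{i+1}$. Silent edges preserve the value, and edge $j$ leads to the $j$-th argument of the value. The graph is acyclic.

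A node is *proper* if no silent edge leaves it. The graph $G_n$ consists of the proper nodes, labelled with the root symbols of their values. The $j$-th child of a node is found by following edge $j$ and then all silent edges. The root is found by following the silent edges from $e_0$.

Thus $G_n$ unfolds to $T_n$. Each $\pi\in\mathrm{Pos}(T_n)$ describes a path from the root to a node $\gamma_\pi$ with value $T_n|_\pi$. The path of $p^n$ consists exactly of the edges that leave proper context nodes in the direction of the hole.

We call a family of relations on the nodes of $G_n$ *definable* if, for each choice of first components from $A$, the resulting relation between $n$ and the levels is definable. A set of nodes is represented by $|A|$ finite sets of numbers. Hence every MSO formula about $G_n$ that uses definable relations translates into WS1S. In particular, reachability along silent edges is definable, and so are the root, the labels, and the children in $G_n$.

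**Lemma 8 (Equality of values).** The relation "$\gamma$ and $\gamma'$ have the same value" on $G_n$ is definable.

*Proof.* For two term nodes this is Lemma 7. Two different proper context nodes lie on a common path, so their values differ.

It remains to compare a proper context node $(D,i)$ with a term node $(u,j)$. In this case $p\ne\varepsilon$. We compute a number $B$, independent of $n$, such that equal values imply $m:=n-i\le B$. This suffices, because for each fixed $m\le B$ equality means
$$n=i+m\quad\text{and}\quad(i,j)\in E(D[T_{m-1}\mu],u).$$

Suppose that the values are equal and $m\ge2$. By (1), the common value contains $T_1\mu^{n-1}$ at a position $\pi$ with $|\pi|\ge m-1$.

If $T_1$ is bounded, then all variables of $C$ and $t$ are bounded. So the value of $(D,i)$ is a bounded term, and hence $u$ is bounded. Then $m-1$ is at most the largest height in the finite orbits of the bounded terms of $U$.

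If $T_1$ is growing, follow $\pi$ from $(u,j)$. This leads to a term node $(v,j')$ with $v\mu^{j'}=T_1\mu^{n-1}$. By Lemma 7, the difference $n-j'$ is determined by $v$. So $n-j'\le\Delta$ for a computable $\Delta$. The path visits only levels between $j'$ and $j\le n$. On each level it takes at most $H$ numbered edges, where $H$ is the largest height in $U$. Therefore $m-1\le|\pi|\le(\Delta+1)H$. ∎

### 4.2 Deciding Loops for Anchored Formulas

The *relation of a test* $\xi o\approx\eta o'$ consists of the pairs of nodes whose values have equal subterms at $o$ and $o'$, respectively. For a local test we only consider pairs of the form $(\gamma,\gamma)$. By Lemma 8 these relations are definable. We list this as a hypothesis of the next lemma, since Section 5 reuses the lemma for other graphs.

**Lemma 9 (Translation).** Let $\varphi(\zeta)$ be an anchored formula without $\mathsf{red}$ atoms whose only free variable is the position variable $\zeta$. If the relations of its tests are definable, then $\{n\mid T_n\models\varphi(p^n)\}$ is effectively ultimately periodic.

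*Proof.* We code a position $\pi$ by the tuple $P=(P^j)_j$, where $P^j$ is the set of nodes that the path of $\pi$ leaves towards their $j$-th child. As $G_n$ is acyclic, $P$ determines $\pi$. MSO on $G_n$ can express that $P$ is a code, that $\gamma$ is the end node of $P$, and that $P$ is the code of $p^n$.

The formula $\varphi$ is built by Boolean connectives and position quantifiers from *blocks*. These are its maximal subformulas that are atoms or begin with a set quantifier. The position quantifiers outside the blocks become quantifiers over codes. So it suffices to express a block $\psi(\zeta_1,\dots,\zeta_r)$ in terms of the codes $P_1,\dots,P_r$ of the values $\pi_1,\dots,\pi_r$ of its free variables. Note that a block has no free set variables.

Every position variable bound in $\psi$ is inner. Since $\varphi$ is anchored, each test $\tau$ of $\psi$ has, up to symmetry, the form $\xi o\approx\xi o'$ or $\xi o\approx\zeta_ko'$. Replace it by $\xi\in Y_\tau$, where $Y_\tau$ is the set of positions $\pi$ satisfying $\pi o\approx\pi o'$ or $\pi o\approx\pi_ko'$, respectively. Whether $\pi\in Y_\tau$ depends only on $\gamma_\pi$ and, in the second case, on the end node of $P_k$. By hypothesis, this dependence is definable.

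The resulting formula has no tests. Let $\mathcal A$ be its automaton from (F2). It reads $T_n$ with all variables replaced by one new constant and with marks for the $\pi_k$ and the $Y_\tau$.

This marked tree is the unfolding of the following graph $G'$. Its nodes are the pairs $(\gamma,K)$ with $\gamma\in G_n$ and $K\subseteq\{1,\dots,r\}$. Its root consists of the root of $G_n$ and the full set. If $\gamma'$ is the $j$-th child of $\gamma$, then the $j$-th child of $(\gamma,K)$ is
$$(\gamma',\{k\in K\mid\gamma\in P_k^j\}).$$
The node $(\gamma,K)$ carries the symbol of $\gamma$ and the marks $Y_\tau$ determined by $\gamma$. It carries the mark $\pi_k$ iff $k\in K$ and $\gamma$ is the end node of $P_k$.

Indeed, by induction on $\pi$, the position $\pi$ leads in $G'$ to $(\gamma_\pi,\{k\mid\pi\le\pi_k\})$. Moreover, $\pi\le\pi_k$ and $\gamma_\pi=\gamma_{\pi_k}$ together imply $\pi=\pi_k$, by acyclicity.

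The graph $G'$ is finite and acyclic, and $\mathcal A$ is complete and deterministic. So exactly one assignment of states to the nodes of $G'$ respects the transitions, and it unfolds to the run of $\mathcal A$. Hence $\psi$ holds iff there is such an assignment with an accepting state at the root. This is an MSO statement about $G_n$, with one set variable for each pair of a set $K$ and a state.

Altogether we obtain a WS1S formula in $n$, and (F1) applies. ∎

**Theorem 10 (Allowed rounds).** Let $\mathcal S$ be defined by an anchored sentence. Then the set of all $n$ such that $\mathcal S$ allows $T_n\to_{p^nQ}t'(C,\mu)^n$ is effectively ultimately periodic.

*Proof.* Let $Q=\{q_1,\dots,q_k\}$. Replace each atom $\mathsf{red}_{\ell\to r}(\xi)$ by the disjunction of the equations $\xi=\zeta_j$ for those $j$ where the step applies $\ell\to r$ at $q_j$. Then bind the $\zeta_j$ existentially at the front, with the conditions $\zeta_j=\zeta q_j$. These conditions are expressible by the child relations. The result is anchored, so Lemmas 8 and 9 apply. ∎

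Intersecting these sets for the $L$ steps of a loop gives our main result.

**Corollary 11 (Loops under anchored strategies are decidable).** Given a loop and an anchored sentence defining $\mathcal S$, it is decidable whether the loop is an $\mathcal S$-loop. It is also decidable whether $\mathcal S$ allows all rounds from some round on.

A positive answer to either question disproves termination under $\mathcal S$.

**Example 12.** Consider the loop $\mathsf f(x)\to\mathsf c(\mathsf f(\mathsf s^3(x)),\mathsf f(\mathsf s(x)))$ with $p=2$ and $\mu=\{x/\mathsf s(x)\}$. Round $n$ contracts $\mathsf f(\mathsf s^n(x))$, and the other redexes are $\mathsf f(\mathsf s^{i+3}(x))$ for $i<n$. So the sharing strategy of Example 5 allows exactly the rounds $0$, $1$, and $2$.

The strategy that contracts only at even depth allows exactly the even rounds. No pattern strategy behaves like this, since by (1) a pattern that forbids one round forbids all later ones.

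### 4.3 Undecidability without Anchoring

A single test between two inner variables suffices to simulate a Turing machine.

**Theorem 13 (Loops under arbitrary sentences are undecidable).** There is a fixed sentence with a single test such that, for its strategy $\mathcal S$, it is undecidable whether a given loop of the TRS $\{\mathsf{inf}(x)\to x:\mathsf{inf}(\mathsf s(x))\}$ is an $\mathcal S$-loop.

*Proof.* Fix a deterministic Turing machine with tape cells $0,1,\dots$ for which halting on the input $1^{e+1}$ is undecidable. We assume that it starts on cell $0$, never leaves the tape, and repeats its configuration after halting. Write the state into the scanned cell. Then the content of cell $j$ at time $k+1$ is determined by cell $j$ and its neighbours at time $k$. At time $k$, all cells beyond $e+k$ are blank and not scanned.

Take the one-step loop with $t=\mathsf{inf}(\mathsf s^e(x))$, $C=\mathsf s^e(x):\Box$, and $\mu=\{x/\mathsf s(x)\}$. For $k\le n$ and $j\le e+k$, the position $2^k1^{1+e+k-j}$ of $T_n$ carries $\mathsf s^j(x)$. Call it *cell $j$ of row $k$*. The cells are the positions containing the letter $1$.

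Without tests, and independently of $e$ and $n$, MSO defines the cells, row $0$, the first and last cell of a row, neighbours within a row, and the property of lying in consecutive rows. Two cells $\xi,\eta$ in consecutive rows have the same number iff $\xi\approx\eta$.

Let $\chi$ state that the cells can be coloured by cell contents such that the following holds.

- All cells of row $0$ contain $1$, and the initial state is on its first cell only.
- Whenever $\eta$ lies in the row after $\xi$ and $\xi\approx\eta$, the colour of $\eta$ follows from those of $\xi$ and its neighbours. A missing right neighbour counts as blank. If $\xi$ is last in its row, the colour of the right neighbour of $\eta$ follows in the same way.
- Some cell carries the halting state.

The first two conditions force row $k$ to hold the configuration at time $k$. So $T_n\models\chi$ iff the machine halts within $n$ steps. The loop is an $\mathcal S$-loop for the strategy defined by $\neg\chi$ iff the machine does not halt. ∎

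## 5 Instances of Loops

We now fix a substitution $\theta$ and consider the terms $T_n\theta$. Lemma 6(ii) has no counterpart here: in Example 1, an equation holds in one round and in no other. Nevertheless, local tests remain manageable.

The next lemma is essentially a statement about deterministic one-counter systems. Its comparison of two cycles is a pumping argument of the kind used for those systems [3, 20].

**Lemma 14 (Equations under an instance).** For all terms $s,s'$, the set $Z=\{n\mid s\mu^n\theta=s'\mu^n\theta\}$ is effectively ultimately periodic.

*Proof.* Let $V$ be a finite set of terms that contains $s$ and $s'$ and is closed under subterms and under $x\mapsto x\mu$. For $u,v\in V$ and $\delta\in\mathbb Z$, put
$$Z(u,v,\delta)=\{n\ge\max(0,-\delta)\mid u\mu^n\theta=v\mu^{n+\delta}\theta\}.$$
For growing $u$, let $c(u)$ be least such that $u\mu^{c(u)}$ is not a variable. This term lies in $V$.

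Call $(u,v,\delta)$ *final* if $u$ or $v$ is bounded, or if $u\mu^{c(u)}$ and $v\mu^{c(v)}$ have different root symbols. Then $Z(u,v,\delta)$ is effectively ultimately periodic. This is clear if both terms are bounded. In the other cases, sizes or root symbols give a computable bound on its elements.

For a non-final triple, write $u\mu^{c(u)}=f(u_1,\dots,u_k)$ and $v\mu^{c(v)}=f(v_1,\dots,v_k)$. Its *$j$-th successor* is $\tau_j=(u_j,v_j,\delta+c(u)-c(v))$. For $n\ge\max(c(u),c(v)-\delta)$,
$$n\in Z(u,v,\delta)\iff n-c(u)\in Z(\tau_j)\text{ for all }j.\tag{2}$$
Explore successors from $(s,s',0)$. Stop a branch at a final triple, or when a pair $(u,v)$ occurs on it for the second time. This gives a finite tree, and there are two cases.

*Every repeated pair returns with the same $\delta$.* Then the triples found are closed under successors. We claim that $n_0\in Z$ iff there are finite sets $X_\tau$, one for each triple found, such that $n_0\in X_{(s,s',0)}$ and every $n\in X_\tau$, with $\tau=(u,v,\delta)$, satisfies the following.

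- If $\tau$ is final or $n$ is below the threshold of (2), then $n\in Z(\tau)$.
- Otherwise, $n-c(u)\in X_{\tau_j}$ for all $j$.

If $n_0\in Z$, take $X_\tau=Z(\tau)\cap[0,n_0]$. Conversely, the conditions imply $X_\tau\subseteq Z(\tau)$, by induction on $|u\mu^n\theta|$. The conditions are expressible in WS1S, so (F1) applies.

*Some pair $(u,v)$ returns with a different $\delta$.* Both $u$ and $v$ are growing. Let $\pi$ lead to the first occurrence of the pair, and let $\rho$ lead from the first to the second. Let $a_0$ and $a$ be the sums of the values of $c$ for the left components along $\pi$ and $\rho$. Define $b_0$ and $b$ likewise for the right components. Then $a\ne b$, and by symmetry we assume $a>b$.

For $n\ge a_0+b_0$, put $r=\lfloor(n-a_0-b_0)/a\rfloor$. The subterms of $s\mu^n\theta$ and $s'\mu^n\theta$ at $\pi\rho^r$ are $u\mu^i\theta$ and $v\mu^j\theta$, where
$$0\le i=n-a_0-ra<b_0+a,\qquad j=n-b_0-rb\ge r(a-b)\ge r.$$
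The first subterm has bounded size, and the second has size at least $|v\mu^r|$. They therefore differ for all $n$ beyond a computable bound. So $Z$ is finite and computable. ∎

To represent $T_n\theta$, extend the graph of Subsection 4.1 by new nodes of level $0$ for the subterms of all $x\theta$ with $x\in U$. Add their numbered edges and a silent edge from $(x,0)$ to the new node for $x\theta$. The values of the old nodes are now instantiated by $\theta$. The graphs remain definable and acyclic, so Lemma 9 holds for $T_n\theta$ with the same proof.

**Lemma 15 (Local tests under an instance).** In the extended graphs, the relation of every local test $\xi o\approx\xi o'$ is definable.

*Proof.* Let $h=\max(|o|,|o'|)$. For a term $w$, let $Z_w$ be the set of all $i$ such that $w\mu^i\theta$ has equal subterms at $o$ and $o'$. We first show that $Z_w$ is effectively ultimately periodic.

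By checking finitely many $i$ directly, we may replace $w$ by $w\mu^{d(h+1)}$. By Lemma 6(i), all variables of $w$ at depth at most $h$ are then inert. If $o,o'\in\mathrm{Pos}(w)$, we apply Lemma 14.

Otherwise, say $o\notin\mathrm{Pos}(w)$. Then $o$ either never becomes a position or passes through an inert variable. So the subterm of $w\mu^i\theta$ at $o$, or its absence, is an effectively ultimately periodic function of $i$. The same holds for $o'$, unless $w|_{o'}$ exists and is growing. In that last case, sizes bound the elements of $Z_w$. This proves the claim, which settles the term nodes. The new nodes have fixed values and pose no problem.

Consider a proper context node $(D,i)$ and put $m=n-i$. Its value is $D[T_{m-1}\mu]\mu^i\theta$. Let $H_\theta$ be the largest height of a term $x\theta$, and let $m_0=h+H_\theta+2$. We show that, for fixed $i$, the outcome of the test is the same for all $m\ge m_0$.

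Call $p''p^{m-1}$ the *spine*, where $p''$ is the position of the hole in $D$. Each of $o,o'$ is either a prefix of the spine or leaves it within the first $h$ letters. In the second case, its subterm, or the absence of one, does not depend on $m$. This settles the case that both leave the spine. If both lie on the spine, the test holds iff $o=o'$.

Suppose that $o$ lies on the spine and $o'$ is a position off the spine. The subterm at $o'$ is a subterm of $w\mu^k\theta$, for a hole-free subterm $w$ of $C$ and some $k\le n-1$. So its height is at most $\mathrm{ht}(w\mu^k)+H_\theta$. The subterm at $o$ contains $w\mu^{n-1}\theta$, from the last copy of $C$, at depth at least $m-1-h>H_\theta$. Its height is therefore larger, and the test fails.

Hence $(D,i)$ passes the test iff $i\in Z_{D[T_{m'-1}\mu]}$, where $m'=\min(n-i,m_0)$. This condition is definable. ∎

We can now repeat the proof of Theorem 10, with Lemma 15 in place of Lemma 8.

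**Theorem 16 (Instances under local strategies are decidable).** Given a loop, a substitution $\theta$, and a local sentence defining $\mathcal S$, the rounds of the $\theta$-instance that $\mathcal S$ allows form an effectively ultimately periodic set. In particular, it is decidable whether $\mathcal S$ allows the whole $\theta$-instance.

Locality cannot be weakened to anchoring. In an instance, two terms that grow at different speeds can be equal, and this makes it possible to define doubling. That doubling destroys the decidability of monadic arithmetic goes back to Robinson [12].

**Theorem 17 (Instances under anchored strategies are undecidable).** There is a fixed instance of a fixed loop for which it is undecidable whether the strategy of a given anchored sentence allows all rounds.

*Proof.* Take the rule and loop
$$\mathsf f(x,y,z)\to\mathsf f(\mathsf s(x),\mathsf s(\mathsf s(y)),\mathsf g(z,z,x,y))$$
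with $C=\Box$, and let $\theta$ map $x,y,z$ to $\mathsf 0$. The third argument of $T_n\theta$ is a complete binary tree with $n$ layers of $\mathsf g$-positions. Counted from the bottom, those in layer $i$ have the third argument $\mathsf s^i(\mathsf 0)$ and the fourth argument $\mathsf s^{2i}(\mathsf 0)$.

Represent a number $i<n$ by any $\mathsf g$-position in layer $i$. Equality is expressed by $\xi3\approx\eta3$, doubling by $\xi4\approx\eta3$, and the order by equality and the prefix order. Represent a set of numbers by a position in $3\{1,2\}^n$, where $i$ belongs to the set iff the path leaves layer $i$ through argument $2$.

In this way, every MSO sentence about $\{0,\dots,n-1\}$ with order and doubling becomes a sentence about $T_n\theta$, for $n\ge1$. Set quantifiers occur only in the definition of the prefix order, so the new sentence is anchored.

For $k\ge1$ and $2^{k+1}<n$, let row $k$ consist of the $k$ numbers $2^k+2^j$ with $j<k$, in decreasing order. The rows are MSO-definable. The powers of two are reached from $1$ by doubling, the cells are reached by doubling from the numbers $2^l+1$ with $l\ge1$, and consecutive powers of two delimit the rows. Doubling sends each cell to the cell with the same place in the next row.

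As in Theorem 13, we can thus state that a given machine, started on the blank tape, reaches its halting state in one of the rows. For $n=0$ the translated sentence is false, as there are no cells. Its negation holds in all rounds iff the machine does not halt. ∎

## 6 The Complexity of Loops under Patterns

We return to uninstantiated loops. For pattern strategies, one round turns out to decide all others. Let $h\ge1$ bound the heights of the pattern terms, and put
$$N=(d+1)(h+2).$$
Fix a pattern term $\ell$ and $o\in\mathrm{Pos}(\ell)$. An *occurrence in round $n$* is a position $\pi$ such that $T_n|_\pi$ is an instance of $\ell$. Its *profile* records, for each non-variable position $q$ of $t$, whether $p^nq$ is equal to, strictly above, strictly below, left of, or right of $\pi o$. For all five types of patterns, the profile determines whether the occurrence forbids the step.

**Lemma 18 (Moving occurrences).** For every occurrence there is an occurrence in round $N$ with the same profile.

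*Proof.* If $\pi$ is an occurrence in round $n$, then by (1) $p\pi$ is one in round $n+1$, with the same profile. So it suffices to reach some round at most $N$.

We first find $k$, $m\le h+1$, and $\rho$ such that

- $T_m\mu^k|_\rho$ is an instance of $\ell$,
- the positions $p^mq$ are related to $\rho o$ as the given profile prescribes, and
- $m\le1$ or $\rho\in\mathrm{Pos}(T_m)$.

If $\pi=p^n\rho$, take $m=0$ and $k=n$. If $\pi\parallel p^n$, write $\pi=p^k\rho$ with $k<n$ and $\rho\parallel p$, and take $m=1$. Otherwise $\pi<p^n$. Write $\pi=p^k\rho$ with $\rho<p$, and put $m=n-k$. If $m\le h+1$, we are done. If $m>h+1$, we show that $m$ can be replaced by $h+1$.

Note that $|\rho|+h\le|p|-1+h\le h|p|$. So $\rho o$ is a prefix of $p^h$ or parallel to it, and the replacement preserves the profile. The terms $W=T_m\mu^k$ and $T_{h+1}\mu^k$ agree outside the subterm at $p^{h+1}$. This position lies more than $h$ letters below $\rho$. Hence $\ell$ has a variable $z$ at a position $o_1$ with $\rho o_1\le p^h$. It suffices to show that $z$ occurs only once in $\ell$.

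Suppose that $z$ also occurs at $o_2\ne o_1$. Then $\rho o_2\parallel p^h$. So $\rho o_2\ge p^jp'$ for some $j<h$ and some position $p'\parallel p$ of $C$. With $w=C|_{p'}$, we obtain
$$\bigl|W|_{\rho o_2}\bigr|\le|w\mu^{k+j}|\le|w\mu^{k+h}|=\bigl|W|_{p^hp'}\bigr|<\bigl|W|_{\rho o_1}\bigr|.$$
This is a contradiction, as the outer two terms both instantiate $z$.

Now we bound $k$. Let $M=d(h+1)$. If $\rho\in\mathrm{Pos}(T_m)$, then $T_m|_\rho\mu^M$ is an instance of $\ell$ by Lemma 6(iii). So $p^M\rho$ is an occurrence with the given profile in round $M+m\le N$.

Otherwise $m\le1$, and $\rho$ lies strictly below a position $\rho_0$ where $T_m$ has a variable $y$. Each $p^mq$ is a non-variable position of $T_m$. It is therefore related in the same way to all positions at or below $\rho_0$.

Our instance of $\ell$ is a proper subterm of $y\mu^k$. So it has the form $v\mu^{k'}$, where $v$ is a subterm of $x\mu$ for some $x\in\mathrm{Dom}(\mu)$ that occurs in some $y\mu^i$. Choose $i$ minimal. Then there is a chain $y=x_0,\dots,x_i=x$ of distinct variables, each occurring in the $\mu$-image of the previous one. All of them lie in $\mathrm{Dom}(\mu)$, so $i+1\le d$.

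By Lemma 6(iii), $v\mu^M$ is an instance of $\ell$, and it is a subterm of $y\mu^{i+1+M}$. By (1), this gives an occurrence with the given profile in round $m+i+1+M\le d(h+2)+1\le N$. ∎

Applying the lemma to each step and each pattern yields the following theorem. Its bound depends neither on $C$ nor on the terms of the loop.

**Theorem 19 (One round suffices).** Let $\mathcal S$ be a pattern strategy whose pattern terms have height at most $h$, where $h\ge1$. A loop with $|\mathrm{Dom}(\mu)|=d$ is an $\mathcal S$-loop iff $\mathcal S$ allows its round $(d+1)(h+2)$.

**Example 20.** The leading term $dh$ is optimal. Take the rules
$$\mathsf f(x_1,\dots,x_d)\to\mathsf f(x_2,\dots,x_d,\mathsf s(x_1)),\qquad\mathsf s^h(z)\to z.$$
The first rule is a loop with $C=\Box$. In round $n$, the longest argument has $\lceil n/d\rceil$ symbols $\mathsf s$. So the first round that is not innermost is $d(h-1)+1$.

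For the complexity result, the input consists of the TRS, the patterns, and a loop together with $C$, $\mu$, and the sets $Q_i$. Terms are written out as strings.

**Theorem 21 (Loops under patterns are NL-complete).** Whether a given loop is an $\mathcal S$-loop for a given pattern strategy $\mathcal S$ is in NL, and hence decidable in polynomial time. The problem is NL-hard already for each of innermost, outermost, leftmost, and max-parallel rewriting, and for every combination of them.

*Proof.* A node of $G_N$ can be stored as a pointer into the input and a counter up to $N$. Labels and children can be computed in logarithmic space.

Two nodes have different values iff some word leads from them to nodes with different labels, where variable names count as labels. This is in NL. By (F3), equality of values is in NL too. To check that the value of a node is an instance of $\ell$, we check the function symbols of $\ell$ and perform polynomially many equality checks in sequence. So this is also in NL.

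To find a violation in round $N$, guess a step and a pattern $(\ell,o,\lambda)$. Then guess a position $\pi$ letter by letter while walking through $G_N$, check that an instance of $\ell$ has been reached, and continue along $o$.

During the walk, store the longest prefix of the word read so far that is a prefix of some $p^Nq$ with $q\in Q$. A pointer to $q$ and a length suffice for this. Also store the next letter, if there is one. These data determine the relation of $\pi o$ to every $p^Nq$. So the existence of a violation is in NL, and Theorem 19 and (F3) give the upper bound.

For hardness, we use the standard NL-complete problem of reachability from vertex $1$ to a sink $k$ in an acyclic graph on $\{1,\dots,k\}$. We may assume that every vertex has zero or two outgoing edges, possibly with the same target.

If $i$ has edges to $i'$ and $i''$, put $x_i\mu=\mathsf g(x_{i'},x_{i''})$ and $y_i\mu=\mathsf g(y_{i'},y_{i''})$. For a sink $i$, put $x_i\mu=y_i\mu=\mathsf a$, except that $y_k\mu=\mathsf b$. The terms $x_1\mu^k$ and $y_1\mu^k$ are ground, and they are equal iff $k$ is not reachable. Further, let
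$$s=\mathsf e(x_1,y_1,\mathsf a),\quad z\mu=s,\quad C=\mathsf e(x_1,y_1,\mathsf c(s,\Box)),\quad t=\mathsf f(x_1,\dots,x_k,y_1,\dots,y_k,z).$$
The TRS consists of $t\to C[t\mu]$ and $\mathsf e(x,x,y)\to x$, and the loop is its first rule. This construction takes logarithmic space.

Every subterm of $T_n$ with root $\mathsf e$ has first arguments $x_1\mu^i$ and $y_1\mu^i$ for some $i$. If $k$ is reachable, these are never equal. The contracted redex is then the only redex in every round, so all the listed strategies allow the loop. If $k$ is not reachable, then in round $k+1$ there are $\mathsf e$-redexes above, below, and left of the contracted redex. So none of the listed strategies allows it. ∎

## 7 Conclusion

The decidability results of [18] extend from patterns to all strategies defined by anchored sentences, and the set of allowed rounds can be computed. For local sentences, the same holds for every given instance of a loop. Theorems 13 and 17 show that neither restriction can simply be dropped.

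For the original strategies, checking a loop is NL-complete and amounts to checking one explicitly given round. In particular, the extended matching problems of [17, 18] are not needed for this purpose.

Our procedures check a given loop and have to be combined with a method for finding loops. For strategies given by formulas we have only proved decidability, and the automata constructions may be expensive. The exact complexity for instances of loops under patterns remains to be determined, as does the treatment of strategies that depend on earlier steps of the derivation.
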